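# Geometric movement primitives that are maximally smooth for infinitely many orders of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyakov proposed the solutions of the equation $\mathbf r'\cdot\mathbf r^{(2n)}=0$ as candidates for geometric movement primitives. The equation is necessary for uniform traversal of a parametrized path to minimize the mean squared $n$-th derivative. It has been studied one order $n$ at a time. Here I fix the curve and ask for which orders it is a solution. A smooth regular plane curve is a solution for infinitely many $n$ if and only if it is polynomial or belongs to one of two explicit families of sums of logarithmic spirals. Its orders then form a single arithmetic progression. For all large orders in this progression, uniform traversal is the unique global minimizer under prescribed boundary conditions. Among these curves only parabolas and circles obey the two-thirds power law. The main step is a theorem on pairs of holomorphic functions: if $f,g$ are linearly independent and $fg^{(k)}=gf^{(k)}$ for infinitely many $k$, then both are exponential polynomials. In arbitrary dimension I classify the analytic curves that are solutions for all large orders.

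## Introduction

Flash and Hogan modeled hand movements as minimizers of the integrated squared jerk [1]. Todorov and Jordan prescribed the path and optimized only its timing [2]. A different regularity, the two-thirds power law of Lacquaniti, Terzuolo and Viviani [3], says that equi-affine arc is accumulated at a constant rate. Richardson and Flash compared this law with minimization of derivatives of arbitrary order $n$ [4]. Huh and Sejnowski obtained a spectrum of approximate power laws from the jerk cost [5].

Polyakov derived the equation that a path must satisfy if its smoothest timing of order $n$ is uniform in a given geometric parameter [6]. This extended the case $n=3$ treated in [7]. His plane solutions are polynomial curves, circles, certain logarithmic spirals (proposed for $n=3$ by Bright, see [6]), and the "cosh" and "sinh" spirals. They were found by testing candidates, and they depend on $n$ in different ways. Parabolas and circles work for every $n\ge2$, while the shapes of the spirals were computed separately for each $n\le5$.

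The order of smoothness is a modeling choice, so it is natural to ask which primitives survive when it changes. For a single $n$ there is one equation for two coordinates, and the solutions depend on an arbitrary function. I show that infinitely many orders, however sparse, leave only three explicit families in the plane. I am not aware of an earlier treatment of this question.

The result resembles the Skolem–Mahler–Lech theorem [8], which describes the zeros of a linear recurrence sequence. Here the sequence is $\mathbf r'\cdot\mathbf r^{(2n)}$, and no linear recurrence is given. Thus neither that theorem nor its partial extensions to polynomial coefficients [9, 10] apply directly. The proof uses Bott's vanishing argument for foliations [11] to produce a self-similar solution, near which linear recurrences do appear.

### Prerequisites for the mathematical problem

A *curve* is a $C^\infty$ map $\mathbf r:[0,T]\to\mathbb R^L$ with $\mathbf r'\neq0$. Primes denote derivatives with respect to its parameter $\sigma$, which may be any geometric measurement. Time is scaled so that the movement lasts $T$.

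A *timing* of order $n$ is an increasing $C^n$ map $s:[0,T]\to[0,T]$ such that $s(t)-t$ and its first $n-1$ derivatives vanish at both ends. These are the boundary conditions of [6]. The cost of a timing is
$$J_n(s)=\int_0^T\Big|\frac{d^n}{dt^n}\mathbf r(s(t))\Big|^2dt .$$
The first variation at $s(t)=t$ in a direction $\psi$ is $2(-1)^n\int\psi\,\mathbf r'\cdot\mathbf r^{(2n)}$. This gives Polyakov's necessary condition
$$\mathbf r'\cdot\mathbf r^{(2n)}=0 .\tag{1}$$
I attach two sets of orders to a curve:
$$S(\mathbf r)=\{n\ge1:\ (1)\text{ holds on }[0,T]\},\qquad O(\mathbf r)=\{n\ge1:\ s(t)=t\text{ minimizes }J_n\}.$$
Thus $O(\mathbf r)\subset S(\mathbf r)$. In the notation of [6], $n\in O(\mathbf r)$ means $\mathbf r\in\tilde{\mathcal A}_{n,L}$.

An *exponential polynomial* is a finite sum $\sum p_\lambda(\sigma)e^{\lambda\sigma}$ with polynomial coefficients. Its *exponents* are the $\lambda\in\mathbb C$ with $p_\lambda\ne0$.

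## Methods and Results

### Plane curves with arbitrary parametrization

Write a plane curve as $z=x+iy$.

**Proposition 1.** *For a plane curve the following are equivalent.*

1. *$O(\mathbf r)$ is infinite.*
2. *$S(\mathbf r)$ is infinite.*
3. *The curve is of one of the three types below.*

*Type P: $z$ is a polynomial in $\sigma$.*

*Type I: for some odd $m\geq 1$, real $\gamma\ne0$ and complex $c_\lambda$,*
$$z'=\sum_{\lambda^m=i\gamma}c_\lambda e^{\lambda\sigma}.\tag{2}$$

*Type II: for some odd $m\geq 1$ and real $\theta$, $b_j$ and $\omega\ne0$,*
$$z'=e^{i(\theta+\omega\sigma)}\sum_{j=1}^m b_j\exp\Big(\omega\sigma\cot\frac{(2j-1)\pi}{2m}\Big).\tag{3}$$

*For type P, $S(\mathbf r)=\{n:2n>\deg z\}$. For types I and II, $S(\mathbf r)=\{n: m\text{ divides }2n-1\}$, where $m$ is chosen as small as possible. For all three types, $s(t)=t$ is the unique minimizer of $J_n$ for all sufficiently large $n\in S(\mathbf r)$.*

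The proof is given in Appendices A–C. Some notes on the statement follow.

1. Equation (1) says that $z^{(2n)}=i\mu z'$ for a real function $\mu$. Type I is the case where $\mu$ is a nonzero constant.
2. In type II the tangent turns at a constant rate, so $\sigma$ is proportional to the similarity arc.
3. Each of (2) and (3) allows exactly one purely imaginary exponent. Hence uniform circular motion is the only periodic plane trajectory with infinitely many orders.

**Example 1.** The spiral $z=e^{(\xi+i)\sigma}$ solves (1) exactly when $\xi=\cot\frac{(2j-1)\pi}{2(2n-1)}$ for some $j$. Both exponents $i\pm\xi$ then have the same $(2n-1)$-th power. So the circle, these spirals, and the curves $e^{i\sigma}\cosh\xi\sigma$ and $e^{i\sigma}\sinh\xi\sigma$ of [6] are of type I with one or two terms. In particular, the values $\xi=\pm\sqrt3$ found in [6] for $n=2$ should also appear in its list for $n=5$. $\Box$

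**Example 2.** Let $(c_1,c_2)\neq(0,0)$. Regular arcs of
$$z=e^{-i\sigma}+c_1e^{(\sqrt3+i)\sigma/2}+c_2e^{(-\sqrt3+i)\sigma/2}$$
are of type I, with orders $2,5,8,\dots$. The curve with $z'=e^{i\sigma}\big(1+e^{\sigma\cot(\pi/10)}\big)$ is of type II and not of type I. Its orders are $3,8,13,\dots$. $\Box$

### Power laws and the equi-affine arc

Consider the parametrizations of [6] in which speed is weighted by a power of the Euclidean curvature $c_{eu}$:
$$|\mathbf r'|\,|c_{eu}|^{\beta}=\mathrm{const}.\tag{4}$$
The values $\beta=0,\ \frac13,\ 1$ correspond to the Euclidean, equi-affine and similarity arcs. Uniform circular motion satisfies (4) for every $\beta$.

**Proposition 2.** *Let a plane curve with nowhere vanishing curvature satisfy (4). Suppose that $S(\mathbf r)$ is infinite and that the curve is not a uniformly traversed circular arc. Then either $\beta=1$ and the curve is of type II, or the curve is polynomial and*
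$$\beta=\frac d{d+2}\quad\text{for an integer }d\ge1 .$$
*All these exponents occur. For the smallest one, $\beta=\frac13$, the curve is a parabola.*

In particular, each logarithmic spiral found in [6] for the equi-affine or Euclidean arc solves (1) for only finitely many $n$. The proof is in Appendix D.

### Successive derivatives of two functions

For a plane curve, all the vectors $\mathbf r^{(2n)}$ with $n\in S(\mathbf r)$ are normal to the path, and hence parallel to each other. The main step toward Proposition 1 uses only this parallelism.

**Proposition 3.** *Let $\mathbf y$ be a $\mathbb C^2$-valued function, holomorphic near $0$, whose two components are linearly independent. Suppose that*
$$\det(\mathbf y,\mathbf y^{(k)})\equiv0\tag{5}$$
*for all $k$ in an infinite set $K$ of positive integers. Then $\mathbf y$ is an exponential polynomial, and (5) holds on an infinite arithmetic progression starting at an element of $K$.*

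The proof is in Appendices A and B.

### Case of arbitrary dimension

Outside the plane I need analyticity and a stronger assumption on the orders.

**Proposition 4.** *Let $\mathbf r$ be a real analytic curve in $\mathbb R^L$.*

*(a) If $S(\mathbf r)$ has positive upper density, then $\mathbf r$ is an exponential polynomial, $S(\mathbf r)$ is eventually periodic, and $S(\mathbf r)\setminus O(\mathbf r)$ is finite.*

*(b) The set $S(\mathbf r)$, equivalently $O(\mathbf r)$, contains all large $n$ if and only if $\mathbf r$ is, up to translation, the sum of a polynomial map and finitely many uniform circular motions, all lying in mutually orthogonal subspaces.*

The parabolic and elliptic screw lines of [6] are instances of (b). The proof is in Appendix D.

## Discussion

Proposition 1 lists all plane primitives that are shared by infinitely many smoothness criteria. For these curves and large $n$, equation (1) is sufficient as well as necessary. Proposition 2 adds a characterization of parabolas to those in [6, 7]. Apart from circles, they are the only curved paths on which the two-thirds power law is optimal for infinitely many orders. These are mathematical statements about the model. Whether the additional curves of types I and II occur in recorded movements is an empirical question.

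Three matters remain open here. The proof gives no bound on the size of a finite set $S(\mathbf r)$. Optimality is not asserted for the small elements of $S(\mathbf r)$. In dimension $L\ge3$, infinite sets of orders with density zero are not covered.

## Appendix A. Derivation of Proposition 3

Write $(a)_k=a(a-1)\cdots(a-k+1)$.

The Skolem–Mahler–Lech theorem [8] says that the zero set of a complex linear recurrence sequence is a union of a finite set and finitely many arithmetic progressions. I use the following standard consequence. Let $\rho_j\in\mathbb C^*$, with no ratio $\rho_i/\rho_j$ ($i\ne j$) a root of unity, and let $P_j$ be polynomials. If $\sum P_j(l)\rho_j^l=0$ for infinitely many $l\in\mathbb N$, then all $P_j$ vanish.

Proposition 3 is trivial for polynomial $\mathbf y$, so assume that $\mathbf y$ is not polynomial.

### The solutions form an algebraic variety

Let $\Pi\subset\mathbb C[[t]]$ be a two-dimensional subspace. Write a basis of $\Pi$ as a vector series $\mathbf g=\sum \mathbf g_jt^j$ with $\mathbf g_j\in\mathbb C^2$. The Plücker coordinates $\pi_{ij}=\det(\mathbf g_i,\mathbf g_j)$ are defined up to a common factor. Call $\Pi$ a *$K$-plane* if $\mathbf g$ satisfies (5) for all $k\in K$, that is,
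$$\sum_{i+j=\ell}(j)_k\,\pi_{ij}=0\qquad(k\in K,\ \ell\ge0).\tag{A.1}$$

Put $k_1=\min K$ and $N=2k_1$. A $K$-plane has a basis with distinct vanishing orders $d_1<d_2$. Then $\pi_{d_1d_2}\neq0$, and (A.1) with $\ell=d_1+d_2$ gives $(d_1)_{k_1}=(d_2)_{k_1}$. This forces $d_2<k_1$. The same argument with degrees shows that a $K$-plane consisting of polynomials contains only degrees below $k_1$.

Choose $N$ distinct elements $k\ge N$ of $K$. For these $k$ and for $\ell\ge2N$, equation (A.1) reads
$$\sum_{i<N}(\ell-i)_k\,\pi_{i,\ell-i}=-\sum_{i+j=\ell,\ i,j\ge N}(j)_k\,\pi_{ij}.\tag{A.2}$$
The determinant of the $N\times N$ matrix $[(\ell-i)_k]$ is a nonzero polynomial in $\ell$. Indeed, after taking successive differences in $i$, its leading coefficient is, up to sign, the Vandermonde determinant $\det[(k)_i]$. Fix $\ell_0\ge2N$ such that the matrix is invertible for all $\ell\ge\ell_0$.

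Call $\pi_{ij}$ *low* if $i+j<N$, and *high* otherwise. Every $K$-plane has a nonzero low coordinate. Given any such coordinate $\pi_{d_1d_2}$, normalize $\mathbf g_{d_1},\mathbf g_{d_2}$ to be the standard basis. The entries of $\mathbf g_j$ are then $\pm\pi_{dj}/\pi_{d_1d_2}$ with $d=d_1,d_2$. Solving (A.2) with $\ell=d+j$ shows that
$$\text{for }j>\ell_0,\ \ \mathbf g_j\text{ is a fixed homogeneous quadratic function of }\mathbf g_N,\dots,\mathbf g_{j-1}.\tag{A.3}$$
So a $K$-plane is determined by its coordinates $\pi_{ij}$ with $i<j\le\ell_0$. If the high ones among these all vanish, then $\mathbf g_j=0$ for $N\le j\le\ell_0$, and the plane is polynomial by (A.3). Conversely, all high coordinates of a polynomial $K$-plane vanish.

In the affine space with coordinates $\pi_{ij}$, $i<j\le\ell_0$, let $\Omega$ be the open set where some low coordinate and some high coordinate are nonzero. Let $X\subset\Omega$ be the set of Plücker vectors of nonpolynomial $K$-planes. In each chart where a given low coordinate is nonzero, $X$ is defined by the Plücker relations and by (A.1), after substitution of (A.3). Thus $X$ is Zariski closed in $\Omega$. Moreover, every $\pi_{ij}$, with no bound on $i,j$, is a regular function on $X$.

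The torus $\mathbb T=(\mathbb C^*)^2$ acts on $X$ by $\pi_{ij}\mapsto c\,s^{i+j}\pi_{ij}$. Its generators are
$$E_1\pi_{ij}=\pi_{ij},\qquad E_2\pi_{ij}=(i+j)\pi_{ij}.$$
For $\tau$ in a small disc, let $\pi(\tau)\in X$ be the Plücker vector of $\mathbf y(\tau+t)$. Let $Y$ be the Zariski closure in $X$ of all the points $(c,s)\cdot\pi(\tau)$. It is irreducible, being the closure of a holomorphic image of a connected manifold.

Translation in $t$ is described by
$$D\pi_{ij}=(i+1)\pi_{i+1,j}+(j+1)\pi_{i,j+1}.\tag{A.4}$$
At the points $(c,s)\cdot\pi(\tau)$ we have $D=s\,\partial/\partial\tau$. By density, $D$ is a regular vector field on $Y$, and (A.4) holds on $Y$ for all $i,j$. Each element of $\mathbb T$ maps $D$ to a constant multiple of $D$.

### The variety contains a self-similar solution

**Proposition A.1.** *At some point of $Y$, the vector $D$ is a linear combination of $E_1$ and $E_2$.*

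*Proof.* This is Bott's argument [11]. The local flows of $D,E_1,E_2$ preserve the singular locus of $Y$. By passing repeatedly to the singular locus, and then to a component, we may assume within this proof that $Y$ is smooth and connected.

Consider the character $\chi=(2,2N-1)$ of $\mathbb T$. It lies in the cone spanned by the weights $(1,i+j)$ of the nonzero coordinates of a point exactly when the point is in $\Omega$. In that case it lies in the interior of the cone. So $\Omega$ is both the stable and the semistable locus. By geometric invariant theory [12], $\mathbb T$ acts properly on $\Omega$ with finite stabilizers, and $\Omega/\mathbb T$ is projective. The quotient is embedded by the monomials $F_j$ of weight $l\chi$, for a suitable $l$. Hence $Z=Y/\mathbb T$ is a compact complex orbifold.

Suppose the assertion fails. Then $D$ defines a holomorphic line field on $Z$, and $\nu=\dim Z\ge1$. The form $\eta_0=\partial\log\sum|F_j|^2$ on $Y$ is $\mathbb T$-invariant. Its derivative $\bar\partial\eta_0$ descends to a nonzero multiple of the Fubini–Study form on $Z$. Therefore $\int_Z(\bar\partial\eta_0)^\nu\ne0$.

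Pull back a Hermitian metric from $Z$ and put
$$\eta_1=\eta_0(D)\,\frac{\langle\,\cdot\,,D\rangle}{\langle D,D\rangle}.$$
This $(1,0)$-form is unchanged by rescaling $D$, and it vanishes on $E_1,E_2$. So it descends to $Z$. Since $(\eta_0-\eta_1)(D)=0$ and $D$ is holomorphic, the contraction of $\Theta=\bar\partial\eta_0-\bar\partial\eta_1$ with $D$ is zero. Hence $\Theta^\nu=0$.

On the other hand, $\Theta^\nu-(\bar\partial\eta_0)^\nu$ is $\bar\partial$ of a $(\nu,\nu-1)$-form on $Z$, so it is exact. Stokes' theorem gives $\int_Z\Theta^\nu\ne0$, a contradiction. $\Box$

Let $D=\kappa_1E_1+\kappa_2E_2$ at a point of $Y$ with plane $\Pi_0$. By (A.4), the operator $(1-\kappa_2t)\,d/dt$, acting as a derivation on bivectors, multiplies the bivector of $\Pi_0$ by $\kappa_1$. So this operator preserves $\Pi_0$. With $\zeta=1-\kappa_2t$, its Jordan form leaves four possible bases of $\Pi_0$.

1. $\zeta^a,\ \zeta^b$, with $\kappa_2\neq0$ and $a\ne b$. Then $(a)_k=(b)_k$ for all $k\in K$. By Proposition B.1 the plane is polynomial, which is excluded.
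2. $\zeta^a,\ \zeta^a\log\zeta$, with $\kappa_2\neq0$. Then $\frac{d}{da}(a)_k=0$ for all $k\in K$. The zeros of $(a)_k$ are simple, so $\sum_{j<k}(a-j)^{-1}=0$. This sum tends to infinity in modulus, so the case is impossible.
3. $e^{\mu t},\ te^{\mu t}$. Then $k\mu^{k-1}=0$, and the plane is again polynomial.
4. $e^{\mu_1t},\ e^{\mu_2t}$, with $\mu_1\ne\mu_2$.

So the fourth case holds.

### From the self-similar solution to a progression

Let $(\mathcal O,\mathfrak m)$ be the local ring at $\Pi_0$ of the projectivization of $Y$. The field $D$ acts on $\mathcal O$. Since $\Pi_0$ is translation invariant, $D\mathfrak m\subset\mathfrak m$.

At $\Pi_0$ we have $\pi_{01}\ne0$. Hence the identity $\mathbf g^{(k)}(0)=A_k\mathbf g(0)+B_k\mathbf g'(0)$ defines elements $A_k,B_k\in\mathcal O$. Here $B_k=k!\,\pi_{0k}/\pi_{01}$, so $B_k=0$ for $k\in K$.

Extend $D$ to the free module $\mathcal M=\mathcal Oe\oplus\mathcal Oe'$ by the Leibniz rule and
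$$De=e',\qquad De'=A_2e+B_2e'.$$
Differentiating the identity that defines $A_k,B_k$ gives $D^ke=A_ke+B_ke'$. Let $B:\mathcal M\to\mathcal O$ denote the coefficient of $e'$.

On $\mathcal M/\mathfrak m\mathcal M$ the operator $D$ has eigenvalues $\mu_1,\mu_2$, and $e$ is a cyclic vector. Let $\mathbb F$ be the field generated over $\mathbb Q$ by $\mu_1,\mu_2$ and the eigenvalues of $D$ on $\mathfrak m/\mathfrak m^2$. Each $\mathfrak m^i/\mathfrak m^{i+1}$ is a quotient of a symmetric power of $\mathfrak m/\mathfrak m^2$. So, for every $j$, all eigenvalues of $D$ on the finite-dimensional space $\mathcal M/\mathfrak m^j\mathcal M$ lie in $\mathbb F$.

A finitely generated field contains finitely many roots of unity. Let $M\ge2$ be their number in $\mathbb F$. Then no ratio of two distinct $M$-th powers in $\mathbb F^*$ is a root of unity. Choose $k_0\in K$ such that $k_0+Ml\in K$ for infinitely many $l$.

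Fix $j$ and work modulo $\mathfrak m^j$. Write $D^{k_0}e=v_0+v_1$, where $v_0$ is killed by a power of $D$, and $v_1$ lies in the sum of the other generalized eigenspaces. For large $l$ we have $B(D^{Ml}v_1)=B_{k_0+Ml}$, which vanishes infinitely often. By the Skolem–Mahler–Lech theorem,
$$B(D^{Ml}v_1)=0\quad\text{for all }l\ge0 .$$
Taking $l=0$ and using $B_{k_0}=0$ gives $B(v_0)=0$.

Suppose $v_0\ne0$. Its initial form in some $(\mathfrak m^i/\mathfrak m^{i+1})\otimes(\mathcal M/\mathfrak m\mathcal M)$ is then $c\otimes e$ with $c\ne0$, and it is killed by a power of $D$. The cyclic vector $e$ has nonzero components in both eigenspaces. Hence $c$ is killed by a power of $D+\mu_1$ and by a power of $D+\mu_2$. This is impossible, since $\mu_1\ne\mu_2$. So $v_0=0$.

Thus $B_{k_0+Ml}\in\mathfrak m^j$ for all $j$ and $l$. By Krull's intersection theorem, $B_{k_0+Ml}=0$. Since $Y$ is irreducible, $\pi_{0,k_0+Ml}$ vanishes on all of $Y$, and in particular at the points $\pi(\tau)$. This is (5) for every $k=k_0+Ml$.

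Finally, take a disc on which $\det(\mathbf y,\mathbf y')\ne0$, and write $\mathbf y^{(k_0+Ml)}=h_l\mathbf y$ there. Every $h_l$ solves
$$\det\big(\mathbf y,(h\mathbf y)^{(M)}\big)=0 .$$
This is a linear equation for $h$ of order $M-1$, with leading coefficient $M\det(\mathbf y,\mathbf y')$. So $h_0,\dots,h_{M-1}$ are linearly dependent. Hence $\mathbf y$ satisfies a nontrivial linear equation with constant coefficients and is an exponential polynomial. $\Box$

## Appendix B. A property of falling factorials

**Proposition B.1.** *If $a\ne b$ are complex numbers and $(a)_k=(b)_k$ for infinitely many $k$, then $a$ and $b$ are nonnegative integers.*

The proof follows Skolem's $p$-adic method, which was applied to recurrences with polynomial coefficients in [9]. It uses two known facts.

- An irreducible integer polynomial of degree at least 2 has no root modulo $p$ for infinitely many primes $p$ [13].
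- Let $p$ be odd, and let $R$ be the ring of integers of a finite extension of $\mathbb Q_p$. Let $\Phi$ be a map given by power series over $R$ whose coefficients tend to zero, with $\Phi(\mathbf x)\equiv\mathbf x\pmod p$. Then the iterate $\Phi^l(\mathbf x)$ is given by power series of the same kind in $(\mathbf x,l)$ [14, Theorem 1].

*Proof.* If one of $a,b$ is a nonnegative integer, so is the other. Suppose neither is, and put $G_k=(a)_k/(b)_k$.

The function $|k-a|^2-|k-b|^2$ is affine in $k$. Unless it vanishes identically, $|G_k|$ is eventually strictly monotone, which contradicts the hypothesis. Hence $b=\bar a$, and $a$ is not real. The same reasoning applies to the images of $a,b$ under any automorphism of $\mathbb C$. A transcendental number can be sent to a real one, so $a$ is algebraic. Thus $a$ and $b$ are roots of one irreducible integer polynomial of degree at least 2.

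Choose an odd prime $p$ that does not divide the leading coefficient and modulo which this polynomial has no root. Embed $\mathbb Q(a,b)$ in a finite extension of $\mathbb Q_p$. Then $j-a$ and $j-b$ are units of $R$ for every integer $j$.

Let $q$ be the order of $(R/pR)^*$ and put $H=p^2q$. Choose $k_0$ such that $G_{k_0+Hl}=1$ for infinitely many $l$. Define
$$Q(x)=\prod_{j=0}^{H-1}\frac{x+j-a}{x+j-b},\qquad \Phi(x,g)=\big(x+pq,\ g\,Q(k_0+px)\big).$$
The power series $Q(k_0+px)$ has coefficients in $R$ tending to zero. Modulo $p$ it is the $pq$-th power of a constant unit, so it is congruent to 1. Hence the second fact applies to $\Phi$.

Since $\Phi^l(0,G_{k_0})=(pql,\,G_{k_0+Hl})$, the sequence $G_{k_0+Hl}-1$ is a power series in $l$ whose coefficients tend to zero. It has infinitely many zeros in $\mathbb Z_p$, so it vanishes identically by Strassman's theorem. Therefore $Q\equiv1$. Comparing the coefficients of $x^{H-1}$ in its numerator and denominator gives $a=b$, a contradiction. $\Box$

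## Appendix C. Derivation of Proposition 1

Condition 1 implies condition 2 because $O(\mathbf r)\subset S(\mathbf r)$. I first derive condition 3 from condition 2. Then I compute the orders and prove optimality, which gives condition 1.

### Reduction to exponential polynomials

Let $S(\mathbf r)$ be infinite and put $\Delta=\det(\mathbf r',\mathbf r'')$. If $\Delta\equiv0$, the path is straight, and (1) gives $\mathbf r^{(2n)}=0$. This is type P.

Otherwise take an interval on which $\Delta\ne0$. Choose $n_1>n_0\ge2$ in $S(\mathbf r)$ and put $k=2(n_1-n_0)$. We have
$$z^{(2n_0)}=i\mu z',\qquad \det\big(\mathbf r',(\mu\mathbf r')^{(k)}\big)=0,$$
with $\mu$ real and smooth. In the second equation the coefficient of $\mu^{(k)}$ is zero, and that of $\mu^{(k-1)}$ is $k\Delta$. Derivatives of $z$ of order at least $2n_0$ can be eliminated by the first equation. This introduces derivatives of $\mu$ of order at most $k-3$. So $(z,\mu)$ solves an analytic system in normal form, and $z$ is analytic on the interval.

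If $\mu\equiv0$ there, then $z$ is a polynomial there. Otherwise $\mathbf y=\mathbf r^{(2n_0)}$ has Wronskian $\mu^2\Delta\not\equiv0$. Proposition 3 applies with $K=\{2(n-n_0):n\in S(\mathbf r),\ n>n_0\}$. So $\mathbf r$ is an exponential polynomial on the interval, and it satisfies (1) for all $n$ in an infinite arithmetic progression.

Take the maximal interval on which $\mathbf r$ equals this polynomial or exponential polynomial. Suppose it has an endpoint inside $(0,T)$. The Taylor series of $\Delta$ at that endpoint is nonzero, so $\Delta\ne0$ just beyond it. There $\mathbf r$ is again an exponential polynomial, with the same Taylor series at the endpoint. This contradicts maximality, so the interval is $[0,T]$.

### The exponents

Assume that $z$ is not a polynomial. From now on $D=d/d\sigma$. Extend $u=z'$ and $w=\bar z'$ to entire functions. After thinning the progression we have
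$$w\,u^{(k)}+u\,w^{(k)}=0\qquad(k=m+Ml,\ l\ge0).\tag{C.1}$$
Here $M$ is even, $m$ is odd, and $m$ exceeds the degrees of the polynomial parts $u_0,w_0$ of $u,w$.

The *face* of a nonzero exponential polynomial $f$ in a direction $\phi$ is the sum of its terms whose exponents maximize $\operatorname{Re}(\lambda e^{-i\phi})$. The face of a product is the product of the faces. For all but finitely many directions the face has a single exponent, denoted $\lambda_f(\phi)$. Such directions are understood whenever this notation is used.

**Step 1. The numbers $\lambda_u$, $\lambda_w$ and $\delta=\lambda_u-\lambda_w$ are never zero.**

Suppose $\lambda_w\ne0$. Then $\lambda_{w^{(m)}}=\lambda_w$, so (C.1) gives $\lambda_u=\lambda_{u^{(m)}}\ne0$. Comparison of leading coefficients gives $\lambda_u^m=-\lambda_w^m$, and hence $\delta\ne0$. By symmetry, $\lambda_u$ and $\lambda_w$ vanish in the same directions.

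They do not vanish in all directions, since $u$ is not a polynomial. If they vanish in some direction, increase $\phi$ until they change, say at $\phi_1$. Both then jump to the ray $ie^{i\phi_1}\mathbb R_{>0}$. Their ratio is positive, which contradicts $\lambda_u^m=-\lambda_w^m$.

**Step 2. Classes of exponents.**

Group the nonzero exponents of $u$ and $w$ into *classes* by the value $c=\lambda^M$. Let $(f,g)$ be the part of $(u^{(m)},w^{(m)})$ that belongs to one class. It is obtained by applying a polynomial in $D^M$, so (C.1) gives
$$wf+ug=0,\qquad\text{and hence}\qquad\lambda_f-\lambda_g=\delta .\tag{C.2}$$
The exponent sets $U$ of $f$ and $W$ of $g$ lie on one circle centered at 0. Each of their points is the leading exponent in directions near its own argument. Since $\delta\neq0$, we get $U\cap W=\emptyset$.

If $a,b$ lie on this circle and $a-b=\delta$, the only other such ordered pair is $(-b,-a)$. Since $M$ is even, different classes therefore have different radii. The exponents of $w$ are conjugate to those of $u$, so $W=\overline U$. In particular, no nonzero exponent is real.

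The coefficients of $f$ and $g$ are constants. To see this, suppose otherwise, and let $l\ge1$ be maximal with $(f_1,g_1)=(D^M-c)^l(f,g)\ne0$. The preceding pair $(D^M-c)^{l-1}(f,g)$ equals $\frac{\sigma}{Mc}(f_1',g_1')$ plus terms with constant coefficients. Both pairs satisfy the first identity in (C.2), so their determinant vanishes. Its coefficient of $\sigma$ gives $f_1g_1'=g_1f_1'$. Then $u/w$ is constant, contrary to $\delta\ne0$.

**Step 3. One class gives type I.**

Write $u=u_0+\sum_{a\in U}A_ae^{a\sigma}$ and $w=w_0+\sum_{b\in W}B_be^{b\sigma}$. Equation (C.1) with $k=m$ becomes
$$\sum_{a\in U,\,b\in W}A_aB_b(a^m+b^m)e^{(a+b)\sigma}+w_0f+u_0g=0 .\tag{C.3}$$

Suppose $u_0\ne0$, so that also $w_0\ne0$. Then every $\lambda\in U\cup W$ must be a sum $a+b$. This means that one of $\lambda e^{\pm i\pi/3}$ lies in $U$ and the other in $W$. Hence all six points $\lambda e^{ij\pi/3}$ belong to $U\cup W$, and any two that are $120^\circ$ apart belong to different sets. This is impossible for the three vertices of an equilateral triangle. So $u_0=w_0=0$.

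A nonzero sum of two points on the circle determines the unordered pair. Since $U\cap W=\emptyset$, it determines $(a,b)$. If $a+b=0$, then $a^m+b^m=0$ automatically. Thus (C.3) is equivalent to
$$a^m=-b^m\quad\text{for all }a\in U,\ b\in W.\tag{C.4}$$
So $a^m$ does not depend on $a\in U$, and taking $b=\bar a$ shows that it is imaginary. This is (2).

**Step 4. With two or more classes, $\delta$ is constant.**

In each class $U$ has a single point of largest real part, because $U\cap\overline U=\emptyset$. So near $\phi=0$ we have $\lambda_g=\overline{\lambda_f}$, and $\delta=2i\omega$ with $\omega$ real and nonzero.

Suppose $\delta$ first changes at $\phi_0>0$. For a given class, let $a,b$ be the values of $\lambda_f,\lambda_g$ just before $\phi_0$. They have equal moduli and differ by $2i\omega$, so they are conjugate.

For the following computation, rotate the plane of exponents by $-\phi_0$. The faces of $f$ and $g$ in the critical direction have exponents $a,\ a+ip$ and $b,\ b+iq$, with $p,q\ge0$. If $p>0$ then $\operatorname{Im}a=-p/2$, and if $q>0$ then $\operatorname{Im}b=-q/2$. By (C.2), the numbers $a-b$ and $q-p\ne0$ are the same for all classes. Interchanging the roles of $f$ and $g$ if necessary, assume $q>p$.

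Take two classes, mark the second with tildes, and order them so that $p\le\tilde p$. If $p=\tilde p$, the triangles $(a,b,b+iq)$ and $(\tilde a,\tilde b,\tilde b+i\tilde q)$ are translates. Their circumradii are then equal, contrary to Step 2. So $p<\tilde p$, and $\tilde q=q+\tilde p-p$.

Taking faces in $f\tilde g=\tilde fg$ gives
$$(1+Ae^{ip\sigma})(1+\tilde Be^{i\tilde q\sigma})=(1+\tilde Ae^{i\tilde p\sigma})(1+Be^{iq\sigma}).$$
Here $\tilde A,B,\tilde B\ne0$, and $A=0$ exactly when $p=0$. If $p>0$, the term $e^{ip\sigma}$ is unmatched. So $p=0$. The two middle terms on the right must then cancel, which gives $\tilde p=q$ and $\tilde q=2q$. Consequently
$$\operatorname{Im}\tilde a=\operatorname{Im}b\neq0,\qquad \operatorname{Im}a=\operatorname{Im}(b+\tilde a-\tilde b)=0 .$$

Write $b/a=e^{2i\alpha}$ and $\tilde b/\tilde a=e^{2i\tilde\alpha}$ with $\alpha,\tilde\alpha\in(0,\pi)$. Both ratios are $M$-th roots of unity. From $a-b=\tilde a-\tilde b$ we get
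$$\tilde a/a=e^{i(\alpha-\tilde\alpha)}\,\frac{\sin\alpha}{\sin\tilde\alpha}.$$
The imaginary part of this number equals $\operatorname{Im}(b/a)=\sin2\alpha\ne0$. Hence $\sin(\alpha-\tilde\alpha)=2\cos\alpha\sin\tilde\alpha\neq0$, which gives
$$\sin(\alpha+\tilde\alpha)=2\sin(\alpha-\tilde\alpha)\ne0,\qquad \tan\alpha=3\tan\tilde\alpha .$$
In the first equality, the right side is a nonzero algebraic integer, while all Galois conjugates of the left side lie in $[-1,1]$. Taking the norm shows that the common value is $\pm1$. Then $\tan\tilde\alpha=\cot\alpha$, and so $\tan^2\alpha=3$.

Thus $b/a$ is a primitive cube root of unity. The points $a$, $b$ and $b+iq=\bar b$ form an equilateral triangle centered at 0. Hence $-(a+b)$ is an exponent. Before the rotation $a$ and $b$ were conjugate, so this exponent is real and nonzero. This contradicts Step 2.

**Step 5. Two or more classes give type II.**

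Now $\delta\equiv2i\omega$. Every nonzero exponent $a$ of $u$ is leading in its class for some direction. So $|a|=|a-2i\omega|$, that is, $\operatorname{Im}a=\omega$. Zero is not an exponent, since it would then be leading in some direction, contrary to Step 1. Hence $u=e^{i\omega\sigma}h$, where $h$ has real exponents and constant coefficients.

For a class of radius $\rho$, put $\xi=\sqrt{\rho^2-\omega^2}$. By (C.2), the function $h/\bar h=-e^{-2i\omega\sigma}f/g$ is a fractional linear function of $e^{2\xi\sigma}$. If it is not constant, its group of complex periods is $(i\pi/\xi)\mathbb Z$, and this determines $\xi$. There are two different radii, so the function is constant.

Thus $u=e^{i(\theta+\omega\sigma)}F$ with $F$ real. Equation (C.1) now says that
$$\operatorname{Re}(\xi+i\omega)^m=0\quad\text{for every exponent }\xi\text{ of }F .\tag{C.5}$$
The roots of (C.5) are $\xi=\omega\cot\frac{(2j-1)\pi}{2m}$. This is (3).

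### The set of orders

Let $z$ be a polynomial of degree $d$ with leading coefficient $c$. If $2n\le d$, the leading coefficient of $\mathbf r'\cdot\mathbf r^{(2n)}$ is $d\,(d)_{2n}|c|^2\ne0$. If $2n>d$, equation (1) is trivial.

For type I, the sets $U$ and $W=\overline U$ are disjoint and lie on one circle. The computation in Step 3 shows that $n\in S(\mathbf r)$ exactly when (C.4) holds with $2n-1$ in place of $m$. For type II the same is true of (C.5).

Each of these conditions says that finitely many given numbers, of the form $-a/b$ or $-a/\bar a$, are $(2n-1)$-th roots of unity. So the admissible values of $2n-1$ are the odd multiples of the least one.

### Optimality for large orders

This argument applies to any curve in $\mathbb R^L$ that is an exponential polynomial. Such a curve satisfies $|\mathbf r^{(k)}|\le C\rho^k$ on $[0,T]$ for all $k$, with some constants $C,\rho$. Since $\mathbf r'\ne0$, there are $c,\eta>0$ with $|\mathbf r(s)-\mathbf r(t)|\ge c|s-t|$ whenever $|s-t|\le\eta$.

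Let $n\in S(\mathbf r)$, and let $s$ be a timing with $J_n(s)\le J_n(\mathrm{id})$. Put $\mathbf h=\mathbf r\circ s-\mathbf r$. This function and its first $n-1$ derivatives vanish at both ends. Taylor's formula gives
$$\|\mathbf h\|_\infty\le\varepsilon_n\|\mathbf h^{(n)}\|_2,\qquad\varepsilon_n=\frac{T^{n-1/2}}{(n-1)!}.$$
Also $\|\mathbf h^{(n)}\|_2\le2\|\mathbf r^{(n)}\|_2\le2C\sqrt T\rho^n$. Since $\varepsilon_n\rho^n\to0$, we have $\|\mathbf h\|_\infty<c\eta$ for large $n$, independently of $s$. By continuity, $|s(t)-t|$ never reaches $\eta$. Hence $|s(t)-t|\le|\mathbf h(t)|/c$.

Now $\mathbf h=(s-t)\mathbf r'+O((s-t)^2)$. So (1) gives $|\mathbf r^{(2n)}\cdot\mathbf h|\le C_1\rho^{2n}|\mathbf h|^2$, with $C_1$ independent of $n$ and $s$. Integration by parts yields
$$J_n(s)-J_n(\mathrm{id})=\|\mathbf h^{(n)}\|_2^2+2(-1)^n\!\int_0^T\mathbf r^{(2n)}\cdot\mathbf h\,dt\ \ge\ \big(1-2C_1T\rho^{2n}\varepsilon_n^2\big)\|\mathbf h^{(n)}\|_2^2 .$$
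For large $n$ the bracket is positive. Then $\mathbf h=0$ and $s=\mathrm{id}$. This completes the proof of Proposition 1. $\Box$

## Appendix D. Derivation of Propositions 2 and 4

### Power laws

With $u=z'$ and $w=\bar z'$, put $V=|\mathbf r'|^2=uw$ and $\Delta=(wu'-uw')/2i$. Since $c_{eu}=\Delta V^{-3/2}$, equation (4) is equivalent to
$$2\beta\,V\Delta'=(3\beta-1)\,V'\Delta .\tag{D.1}$$
Consider the three types of Proposition 1.

For type II we have $\Delta=\omega V$. So either $\beta=1$, or $V$ is constant and the motion is uniform and circular.

For type I, $V$ and $\Delta$ have the same nonzero exponents, namely the nonzero sums $a+b$ with $a\in U$ and $b\in\overline U$. If there are none, then $U$ is a single imaginary point, and the curve is a circle. Otherwise let $\lambda$ be one of largest modulus. The coefficients of $e^{2\lambda\sigma}$ in (D.1) give $\beta=1$. The tangent then turns at a constant rate, so $u=e^{i(\theta+\omega\sigma)}F$ with $F$ real. Equation (1) reduces to (C.5), and the curve is also of type II.

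For type P, the polynomial $V$ is nonconstant because $\Delta\neq0$. So $\beta\ne0$, and $\Delta'/\Delta=\kappa V'/V$ with $\kappa=(3\beta-1)/(2\beta)$. Since $\deg\Delta<\deg V$, we have $\kappa<1$. At a complex zero of $V=uw$ of multiplicity $d$, the order of $\Delta$ equals $\kappa d$ and is at least $d-1$. Hence $\kappa=1-1/d$, that is, $\beta=d/(d+2)$.

This value is attained by $z'=(\sigma+i)^d$, for which $V=(1+\sigma^2)^d$ and $\Delta=-d(1+\sigma^2)^{d-1}$. The value $\beta=1$ is attained in Example 2.

If $\beta=1/3$, then $\Delta$ is constant. Choose a basis of the span of $x',y'$ with degrees $d_1<d_2$. Then $\deg\Delta=d_1+d_2-1$, so $(d_1,d_2)=(0,1)$. The curve is a parabola. $\Box$

### Arbitrary dimension

**(a)** By passing to a subspace, assume that the values of $\mathbf v=\mathbf r'$ span $\mathbb R^L$. By analyticity, $\mathbf v,\dots,\mathbf v^{(L-1)}$ form a basis on some subinterval.

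Positive upper density implies that infinitely many windows of some fixed length contain $L$ elements of $S(\mathbf r)$. Some pattern of $L$ elements therefore recurs infinitely often. So there are integers $L\le k_1<\dots<k_L$ such that infinitely many derivatives $\mathbf F$ of $\mathbf r$ solve the same linear system
$$\mathbf v\cdot\mathbf F^{(k_i)}=0,\qquad i=1,\dots,L .$$

Put $h_j=\mathbf v^{(j)}\cdot\mathbf F$. The functions $h_0,\dots,h_{L-1}$ determine $\mathbf F$, and every other $h_j$ is a combination of them with analytic coefficients. Moreover,
$$\mathbf v\cdot\mathbf F^{(k)}=\sum_j(-1)^j\binom kj h_j^{(k-j)} .$$
Differentiate the $i$-th equation $k_L-k_i$ times. The result expresses $\sum_{j<L}(-1)^j\binom{k_i}{j}h_j^{(k_L-j)}$ through derivatives of $h_0,\dots,h_{L-1}$ of order at most $k_L-L$. The matrix $\big[\binom{k_i}j\big]$ is invertible by the Vandermonde formula. So we obtain a linear system in normal form, and its solution space is finite-dimensional.

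The derivatives of $\mathbf r$ are therefore linearly dependent, and $\mathbf r$ is an exponential polynomial. The coefficients of $\mathbf r'\cdot\mathbf r^{(2n)}$ are then finitely many linear recurrence sequences in $n$. By the Skolem–Mahler–Lech theorem, $S(\mathbf r)$ is eventually periodic. The last part of Appendix C shows that $S(\mathbf r)\setminus O(\mathbf r)$ is finite.

**(b)** Orthogonal sums of the stated kind clearly satisfy (1) for all large $n$. Conversely, suppose that (1) holds for all large $n$. By (a), $\mathbf v=\sum\mathbf p_\lambda(\sigma)e^{\lambda\sigma}$. Put $G_{\mu,\lambda}(s,t)=\mathbf p_\mu(s)\cdot\mathbf p_\lambda(t)$, with the product extended bilinearly.

The assumption says that $\mathbf v(t)\cdot\big(\mathbf v(t+h)-\mathbf v(t-h)\big)$ is a polynomial in $h$. For $\lambda\ne0$, the coefficient of $e^{\kappa t+\lambda h}$ gives
$$G_{\kappa-\lambda,\lambda}(t,t+h)=G_{\kappa+\lambda,-\lambda}(t,t-h).\tag{D.2}$$
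So the finite set $\{\lambda:G_{\kappa-\lambda,\lambda}\ne0\}$ is invariant under $\lambda\mapsto-\lambda$. By symmetry of the product, it is also invariant under $\lambda\mapsto\kappa-\lambda$. It is thus invariant under translation by $\kappa$, and is empty when $\kappa\ne0$. Hence $G_{\mu,\lambda}=0$ unless $\mu=-\lambda$.

Since $G_{\bar\lambda,\lambda}(t,t)=|\mathbf p_\lambda(t)|^2$, all exponents are imaginary. The components of $\mathbf v$ with different $|\lambda|$ span mutually orthogonal subspaces.

For $\lambda\ne0$, equation (D.2) with $\kappa=0$ says that the polynomial $t\mapsto G_{-\lambda,\lambda}(t,t+h)$ has period $h$. It is therefore constant in $t$. Letting $h\to0$ shows that $|\mathbf p_\lambda|$ is constant, so $\mathbf p_\lambda$ is constant. Finally, $\mathbf p_\lambda\cdot\mathbf p_\lambda=0$ means that the real and imaginary parts of $\mathbf p_\lambda$ are orthogonal and of equal length. So the corresponding component is a uniform circular motion. $\Box$
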